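# Leverage-weighted depth and near-minimax robust multivariate regression for every design under Gaussian errors

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Data depth; heavy-tailed design; leverage points; minimax risk; replacement contamination.

*MSC 2010:* Primary 62J05; secondary 62F35, 62C20

**Abstract:** We study how much of the information in leverage points can be used when $m$ of $n$ observations may have been replaced arbitrarily. The model has $p$ predictors, $q$ responses, Gaussian errors and an arbitrary design. We construct an affine equivariant estimator, based on a leverage-weighted regression depth, that needs neither $m$ nor the error covariance. Let $1-e^{-t}$, $t\ge3$, be the confidence level, let $m\le\varepsilon n$ for a fixed $\varepsilon<1/2$, and let $n$ exceed a constant multiple of $p+q+t$. For every design and every seminorm, the error of the estimator is at most a constant times $[1+\{pq+\log\log(m+3)\}/t]^{1/2}$ times the minimax error for $(1+\eta)m$ replacements. The constant depends only on $\varepsilon$ and $\eta\in(0,1]$. On clean data the estimator equals least squares with probability at least $1-e^{-t}$. An example shows that not knowing $m$ can cost a power of $\log\log m$. For Gaussian scale mixture designs with tail index $\alpha$, and $(m+p+q)/n$ small, we obtain the minimax rate up to constants free of $n,m,p,q$. For $1<\alpha<2$ it can exceed both the clean rate and $m/n$ by a power of $n$. The bounds for arbitrary designs extend to sparse regression.

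## 1. INTRODUCTION

Let $x_1,\ldots,x_n\in\mathbb R^p$ be predictor vectors and $y_1,\ldots,y_n\in\mathbb R^q$ responses, related by

$$y_i=B^\top x_i+e_i,\qquad 1\le i\le n. \tag{1}$$

Unless stated otherwise, the errors are independent $N_q(0,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown. The design matrix $X$, with rows $x_i^\top$, is fixed and arbitrary. An intercept is a constant column, and a random design independent of the errors is covered by conditioning.

Write $Z$ for the sample. Let $\mathcal N_m(Z)$ be the set of all samples obtained by replacing at most $m$ pairs $(x_i,y_i)$ by arbitrary pairs. We observe some $Z'\in\mathcal N_m(Z)$, which may have been chosen with full knowledge of $Z$ and $B$. This is the neighbourhood that defines the finite sample breakdown point (Donoho & Huber, 1983).

An observation with an outlying predictor is the most informative one if it is genuine, and the most harmful one if it is not. How far to trust such points is an old question (Krasker & Welsch, 1982; Huber, 1983; Stefanski, 1991). It appears clearly in the depth-weighted multivariate regression of Dutta & Genton (2017). Their weights bound the influence function but suppress good leverage points, so they add a re-weighting step to recover them. With Cauchy predictors and Gaussian errors, their Table 1 reports a mean squared error of 5.11 for the projection depth estimator, 1.21 after re-weighting, and 0.06 for an MM estimator. With bad leverage points the ranking is reversed. This raises the question of what accuracy is possible for a given design, and whether one estimator can deliver it for all designs.

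The existing finite sample theory gives two kinds of answer. Regression depth (Rousseeuw & Hubert, 1999; Mizera, 2002) attains the minimax rate under Huber contamination for Gaussian designs (Gao, 2020). Like the tests of Chen, Gao, & Ren (2016), it controls a distance of total variation type, and its analysis does not draw on extreme predictors. The $\rho$-estimators of Baraud, Birgé, & Sart (2017) and Baraud & Chen (2020) allow any design and control the Hellinger distance. For Gaussian designs, however, their bound grows like the square root of the contamination fraction. Baraud (2021) shows that neither kind of guarantee dominates the other.

The answer given here is expressed by one set. For a $p\times q$ matrix $\Delta$, let $d(\Delta)\in\mathbb R^n$ have entries $d_i(\Delta)=\|\Sigma^{-1/2}\Delta^\top x_i\|$. Define

$$\mathcal K(m,D)=\{a+b:\ a,b\in\mathbb R^n,\ \|a\|_1\le m,\ \|b\|_2^2\le D\},$$

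$$\mathcal E(m,D)=\{\Delta:\ d(\Delta)\in\mathcal K(m,D)\text{ after at most }2m\text{ entries are set to zero}\}. \tag{2}$$

Thus $2m$ design points give no information, a second group constrains $\Delta$ through a sum of absolute values, and the rest constrain it through a sum of squares. The groups depend on $\Delta$.

Under the conditions in the abstract, we show that the error of one estimator lies in a constant multiple of $\mathcal E\{m,\,pq+t+\log\log(m+3)\}$ with probability at least $1-e^{-t}$. Conversely, under $(1+\eta)m$ replacements, no estimator can resolve a difference in $(\eta/2)\,\mathcal E(m,t)$ at that confidence level.

Section 2 introduces the depth, and Section 3 adds a re-fitting condition and states the main theorem. Section 4 gives the lower bounds. Heavy-tailed predictors are treated in Section 5 and sparse data in Section 6. Section 7 concludes, and all proofs are in the Appendix. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

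## 2. ROBUST REGRESSION AND LEVERAGE-WEIGHTED DEPTH

Fix $t\ge3$ and an integer $j_0\ge1$, and put

$$D=pq+t,\qquad D_m=D+\log\log(m+3),\qquad F_j=D+2\log(1+|j-j_0|).$$

The *default* version has $j_0=1$. The version *tuned to $m$* takes for $j_0$ the least $j\ge1$ with $2^j\ge m/D$.

For $A\in\mathbb R^{p\times q}$ let $w_i(A)=\min(1,\|A^\top x_i\|)$. The outlyingness of a candidate fit $B'$ is

$$O(B';Z)=\sup_{j,A,U}\Big[\sum_{i=1}^n\big\{w_i(A)\operatorname{sign}\langle U^\top x_i,\,y_i-B'^\top x_i\rangle-2^{-j}w_i(A)^2\big\}-\kappa2^jF_j\Big]_+ . \tag{3}$$

The supremum runs over integers $j\ge1$ and matrices $A,U\in\mathbb R^{p\times q}$, and $\kappa$ is a sufficiently large absolute constant. We call $1/(1+O)$ the *leverage-weighted regression depth*. For a contaminated sample everything in (3), including the weights, is computed from $Z'$.

When $A$ is large the weights are essentially equal, and (3) counts residual signs as regression depth does. When $A$ is small, only observations with high leverage in the directions of $A$ receive appreciable weight. A fit is deep if the signs are balanced at every level of leverage.

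Capped weights of this kind go back to the censored likelihood ratio test of Huber (1965); see Rieder (1989) for a single regressor. The closest earlier depth is the truncated regression depth of Diakonikolas et al. (2026), which keeps the observations whose projected predictor exceeds a threshold. In their model each response is contaminated with the same probability and the predictors are clean. They show that heavier design tails then give faster rates. In our model the contamination may be concentrated on the leverage points, and it may create false ones.

### 2.1. Affine Equivariance

**Proposition 1** *Let $M_1$ and $M_2$ be nonsingular. The outlyingness is unchanged when every pair $(x,y)$ is mapped to $(M_1^\top x,\ M_2^\top y+M_3^\top x)$ and $B'$ is mapped to $M_1^{-1}(B'M_2+M_3)$.*

Hence the level sets of the depth are regression, $x$-affine and $y$-affine equivariant.

### 2.2. Error Bound

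The next result needs no moments of the errors.

**Proposition 2** *Let $e_i=\Sigma^{1/2}\xi_i$, where the $\xi_i$ are independent and spherically symmetric. Assume that for some $\gamma\in(0,1]$ their first coordinates satisfy $P(|\xi_{i1}|<u)\ge\gamma\min(1,u)$ for all $u>0$. For every design, with probability at least $1-e^{-t}/3$, the following hold for all $m$ and all $Z'\in\mathcal N_m(Z)$. First, $O(B;Z')\le2m$. Second, every $B'$ with $O(B';Z')\le2m$ satisfies*

$$\pi\in C_\gamma\,\mathcal K(m,D_m),\qquad\text{where }\pi_i=\min\{1,d_i(B'-B)\}. \tag{4}$$

*For the version tuned to $m$, (4) holds at that $m$ with $D$ in place of $D_m$.*

In particular, (4) holds for every minimizer of $\lceil O/2\rceil$. One may take $\gamma=2/3$ for Gaussian errors and $\gamma=1/2$ for Cauchy errors.

For comparison, the usual analysis of regression depth gives $\|\pi\|_1\le C(m+\sqrt{nD})$. For independent observations and $q=1$, Theorem 1 of Baraud & Chen (2020) gives $\|\pi\|_2^2\le C\{m+p\log(e+n/p)+t\}$ in the Gaussian model with known variance. Membership in $C\mathcal K(m,D)$ implies both inequalities, the second without its logarithm. Section 5 shows that it can be stronger than the two together by a power of $n$.

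## 3. RE-FITTED MULTIVARIATE REGRESSION

### 3.1. Stability Under Re-Fitting

Signs cannot distinguish a moderate residual from a huge one. For this reason (4) allows about $m+D$ design points to be fitted arbitrarily badly. A second condition reduces this number to $2m$.

For $u\in\mathbb R^q$, let $\hat\sigma(u)$ be the infimum over $\beta\in\mathbb R^p$ of the $\lceil n/2\rceil$th smallest value of $|u^\top y_i-\beta^\top x_i|$. This is the least median of squares scale (Rousseeuw, 1984) of a projected response. Call a positive definite matrix $\Gamma$ *admissible* if $u^\top\Gamma u\le\hat\sigma(u)^2$ for all $u$.

For $H\subset\{1,\ldots,n\}$, let $X_H$ be $X$ with the rows outside $H$ set to zero. Let $P_H$ be the orthogonal projector onto the column space of $X_H$, and let $Y$ be the response matrix. Define $Q(B';Z)$ as the least integer $k$ for which there are a set $G$ of $n-k$ observations and an admissible $\Gamma$ such that

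$$\|P_H(Y-XB')\Gamma^{-1/2}\|_F^2\le\kappa'(D+n-|H|)\quad\text{for all }H\subset G. \tag{5}$$

Put $Q=0$ if no matrix is admissible. Again, everything is computed from the observed sample.

Condition (5) says that a least squares re-fit on any subset of the retained observations stays close to $B'$. It is a condition of the resilience type (Steinhardt, Charikar, & Valiant, 2018).

The estimator $\hat B(Z')$ is any minimizer of the integer-valued function

$$\max\{\lceil O(B';Z')/2\rceil,\ Q(B';Z')\}, \tag{6}$$

with the rule that a least squares fit is chosen whenever one is a minimizer. The set of permitted values has the equivariance of Proposition 1, and our bounds hold for all its members. Its graph is semi-algebraic, so a Borel selection exists.

### 3.2. Accuracy for an Arbitrary Design

**Theorem 1** *Fix $\varepsilon\in(0,1/2)$. There are constants $\kappa'$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Suppose that the errors are Gaussian and $n\ge C_\varepsilon(p+q+t)$. For every $X$, $B$ and $\Sigma$, with probability at least $1-e^{-t}$:*

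*(i) for all $m\le\varepsilon n$ and all $Z'\in\mathcal N_m(Z)$, the default estimator satisfies*

$$\hat B(Z')-B\in C_\varepsilon\,\mathcal E(m,D_m);$$

*(ii) $\hat B(Z)$ is a least squares estimate.*

*The version tuned to a given $m\le\varepsilon n$ satisfies (ii), and satisfies (i) at that $m$ with $D$ in place of $D_m$.*

The constants do not depend on the leverage scores or on any other feature of the design. Adaptive re-weighting attains full efficiency asymptotically, under conditions on the design (Gervini & Yohai, 2002). Part (ii) is a finite sample identity that holds for every design.

Part (i) also controls breakdown. If every $n-2m$ rows of $X$ have rank $p$, then $\mathcal E(m,D_m)$ is bounded. On the event of the theorem, $m\le\varepsilon n$ replacements then cannot carry $\hat B$ to infinity. If the rank condition fails, arbitrarily distant parameters generate samples that differ in only $2m$ places, and no estimator has bounded worst-case error.

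## 4. OPTIMALITY FOR A GIVEN DESIGN

### 4.1. The Minimax Error

Let $L$ be any seminorm on $\mathbb R^{p\times q}$. It may depend on $X$ and $\Sigma$. For a measurable estimator $\tilde B$ define

$$\mathcal R(\tilde B;m)=\inf\Big\{\rho:\ \sup_BP_B\Big[\sup_{Z'\in\mathcal N_m(Z)}L\{\tilde B(Z')-B\}>\rho\Big]\le e^{-t}\Big\}.$$

Let $\mathcal R^*(m)$ be the infimum over all estimators, which may use $m$, $L$, $\Sigma$ and the uncontaminated design. In the spirit of Donoho & Liu (1991), define the modulus

$$\omega(m,D)=\sup\{L(\Delta):\Delta\in\mathcal E(m,D)\}.$$

**Theorem 2** *Let the errors be Gaussian and let $\eta\in(0,1]$. For every $X$, $\Sigma$, $L$, $m\ge0$ and $t\ge3$,*

$$\mathcal R^*(\lceil(1+\eta)m\rceil)\ge\frac\eta4\,\omega(m,t). \tag{7}$$

*Under the conditions of Theorem 1, the default estimator therefore satisfies, for all $L$ and all $m\le\varepsilon n$,*

$$\mathcal R(\hat B;m)\le C_\varepsilon\,\omega(m,D_m)\le\frac{4C_\varepsilon}{\eta}\Big(\frac{D_m}{t}\Big)^{1/2}\mathcal R^*(\lceil(1+\eta)m\rceil). \tag{8}$$

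*For the version tuned to $m$, $D_m$ may be replaced by $D$.*

When $pq/t$ is bounded, and in particular in fixed dimension, $\omega$ thus determines the minimax error of every design, up to a constant and the factor $1+\eta$ in $m$. The proof of (7) alters only responses. To this accuracy, nothing is gained by being told the true predictors.

### 4.2. An Unknown Number of Outliers

The iterated logarithm in Theorem 1 cannot be removed.

**Proposition 3** *Let $p=q=1$, $t=3$, $L=|\cdot|$ and $x_i=i^{-3/4}$, with standard Gaussian errors and $n$ sufficiently large. For $n^{1/6}\le m\le n^{1/2}$,*

$$\mathcal R^*(m)\le C\sqrt m\qquad\text{and}\qquad\mathcal R(\hat B;m)\le C\sqrt m\,(\log\log n)^{1/4},$$

*where $\hat B$ is the default estimator with $\varepsilon=1/4$. Every estimator $\tilde B$ has $\mathcal R(\tilde B;m)\ge c\sqrt m\,(\log\log n)^{1/4}$ for some $m$ in this range.*

This is analogous to the price of adaptation to smoothness found by Lepskii (1990).

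## 5. HEAVY-TAILED EXPLANATORY VARIABLES

For a standard family of designs, Theorem 1 is sharp in the dimensions as well. Let $x_i=\zeta_ig_i$, where $g_i\sim N_p(0,I)$, the $\zeta_i>0$ are identically distributed, and all these variables and the errors are independent. Assume that for some $\alpha>0$ and $c_0\ge1$,

$$c_0^{-1}u^{-\alpha}\le P(\zeta_i>u)\le c_0u^{-\alpha},\qquad u\ge1. \tag{9}$$

This covers the multivariate $t$ distribution with $\alpha$ degrees of freedom, and so the Cauchy distribution when $\alpha=1$. Other scatter matrices are covered by equivariance. Put

$$W=p,\qquad V=pq,\qquad M=m+W,\qquad\mu=M/n,\qquad\theta=V/M,$$

and

$$\rho_\alpha=\begin{cases}
\mu^{1/\alpha}\,(1+\theta^{1/2}), & \alpha<1,\\[2pt]
\mu\,\big[\theta^{1/2}+1/\log\{e+1/(\theta+\mu)\}\big], & \alpha=1,\\[2pt]
\mu+\mu^{1/\alpha}\,(\theta^{1/2}+\theta^{1-1/\alpha}), & 1<\alpha<2,\\[2pt]
\mu+(\mu\theta)^{1/2}\big/\log^{1/2}\{e+\min(1,\theta)/\mu\}, & \alpha=2,\\[2pt]
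\mu+(\mu\theta)^{1/2}, & \alpha>2.
\end{cases} \tag{10}$$

**Theorem 3** *Assume (9) and Gaussian errors. There are $c,C>0$, depending only on $\alpha$ and $c_0$, such that the following hold when $m+W+q\le cn$. Write $\operatorname{err}(\tilde B)=\sup_{Z'\in\mathcal N_m(Z)}\|\{\tilde B(Z')-B\}\Sigma^{-1/2}\|_F$.*

*(i) With $t=3W$ and $\varepsilon=1/4$, the estimator tuned to $m$ has $\operatorname{err}(\hat B)\le C\rho_\alpha$ with probability at least $1-e^{-2W}$. The default estimator satisfies the same bound with $V+\log\log(m+3)$ in place of $V$.*

*(ii) For every estimator $\tilde B$ there is a $B$ under which $\operatorname{err}(\tilde B)\ge c\rho_\alpha$ with probability at least $1/3$.*

The estimators do not use $\alpha$. For $\alpha>2$ the rate is of order $\sqrt{pq/n}+m/n$, as in Gao (2020), although here $pq/n$ need not be small. For Cauchy predictors in fixed dimension it is of order $(m+1)/\{n\log(m+2)\}$ when $m\le\sqrt n$.

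For $1<\alpha<2$, fixed dimension and $1\le m\le\sqrt n$, the rate is

$$n^{-1/\alpha}\,m^{2/\alpha-1}.$$

In many problems the minimax rate is the larger of the clean rate and a contamination modulus (Chen, Gao, & Ren, 2016; Gao, 2020). Here those quantities are $n^{-1/\alpha}$ and $m/n$, and that rule fails. For example, with $\alpha=4/3$ and $m=n^{1/3}$ they equal $n^{-3/4}$ and $n^{-2/3}$, whereas the minimax rate is $n^{-7/12}$. The two earlier inequalities quoted in Section 2.2 are both compatible with an error of order $n^{-1/2}$ in this example.

## 6. ROBUST MULTIVARIATE REGRESSION WITH SPARSE COEFFICIENTS

Let $\Theta_s$ be the set of matrices with at most $s$ nonzero rows, where $1\le s\le p$ is given. Now $p$ may exceed $n$. Redefine

$$W=\lceil s\log(ep/s)\rceil,\qquad V=sq+W,\qquad D=V+t.$$

The estimator changes in four ways:

- The function (6) is minimized over $\Theta_s$, with any choice of minimizer.
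- In (3), $A$ and $U$ together have at most $2s$ nonzero rows.
- In $\hat\sigma$, the vector $\beta$ has at most $s$ nonzero entries.
- Condition (5) is imposed for the projectors formed from each set of $\min(2s,p)$ columns of $X_H$.

In $\mathcal R$ we restrict $B$ to $\Theta_s$, and in $\omega$ we restrict $\Delta$ to $\Theta_{2s}$.

**Theorem 4** *Let $B\in\Theta_s$ and let the errors be Gaussian. With $\kappa$ and $\kappa'$ doubled, Theorem 1(i), its tuned version and Theorem 2 hold for every design, the sample size condition being $n\ge C_\varepsilon(W+q+t)$. Theorem 3(i) holds with the new $W$ and $V$. Theorem 3(ii) holds with the new $W$ and $V$ if $q=1$ or $m\ge W$.*

No restricted eigenvalue condition is needed for the first assertion. A poorly conditioned design enlarges $\omega$, and with it the error of every estimator.

## 7. CONCLUSIONS

Under Gaussian errors, the set (2) describes which part of the information in a design survives $m$ replacements. A single equivariant estimator, which examines residual signs at all levels of leverage and checks stability under re-fitting, recovers that information to the accuracy stated in (8).

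Some limitations remain. The constants $\kappa$ and $\kappa'$ have not been calibrated for practical use, and we give no efficient algorithm for (6). For general designs with $pq$ much larger than $t$, the bounds in (8) leave a factor of order $\sqrt{pq/t}$. We have removed that gap for the designs and the loss of Section 5.

## APPENDIX

The set $\mathcal K(m,D)$ is convex and permutation invariant. It is also *solid*: reducing the absolute values of the entries of a member gives another member. We use two standard facts.

**(F1)** If $f(z,\vartheta)$ is a polynomial of degree at most two in $\vartheta\in\mathbb R^k$ for each $z$, the sets $\{z:f(z,\vartheta)>0\}$ have VC dimension at most $Ck$ (Warren, 1968). A class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $k$ has $\delta$-covering numbers at most $(C/\delta)^{Ck}$, $0<\delta\le1$, in $L_2$ of every probability measure (van der Vaart & Wellner, 1996, Theorem 2.6.7).

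**(F2)** Let $f_1,\ldots,f_n$ be independent random functions of a parameter $\vartheta$. Suppose that, for every outcome, the set of vectors $(f_i(\vartheta))_{i\le n}$ lies in the Euclidean ball of radius $\sqrt r$ about zero and has $\delta\sqrt r$-covering numbers at most $(C/\delta)^{Ck}$. Then for $u\ge1$,

$$P\Big[\sup_\vartheta\Big|\sum_i\{f_i(\vartheta)-Ef_i(\vartheta)\}\Big|>C\sqrt{r(k+u)}\Big]\le e^{-u}.$$

This follows from symmetrization of the $u$th moment, the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) and Markov's inequality.

The first lemma reduces the capped weights to a bounded number of linear classes. Its proof combines the leverage score argument of Cohen et al. (2015) with the Gaussian shift used for the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3).

**Lemma 1.** *For every design and every $r\ge p$, there is a family $\mathcal S_r$ of at most $e^{Cpq}$ index sets, each of size at most $52r$, with the following property. If $\sum_iw_i(A)^2\le r$, then $\sum_{i\notin S}\|A^\top x_i\|^2\le77r$ for some $S\in\mathcal S_r$.*

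**Proof of Lemma 1.** We construct a random set $S$ whose law does not depend on $A$. Include each index in a set $\Omega$ independently with probability $\phi=p/(2r)\le1/2$. Put $\mathbf G=\sum_{i\in\Omega}x_ix_i^\top$. Let $\ell_i=x_i^\top\mathbf G^+x_i$ if $x_i$ lies in the range of $\mathbf G$, and $\ell_i=\infty$ otherwise. Draw an independent standard Gaussian $p\times q$ matrix $N$, and set

$$v_i'=q^{-1/2}N^\top(\mathbf G^+)^{1/2}x_i,\qquad I=\{i:\ell_i\le1\},\qquad S=I^c\cup\{i\in I:\|v_i'\|>2\}.$$

Fix $A$ as in the statement. Put $v_i=A^\top x_i$ and $T=\{i:\|v_i\|>1\}$, so that $|T|\le r$ and $\sum_{i\notin T}\|v_i\|^2\le r$. The event $\Omega\cap T=\emptyset$ has probability at least $e^{-2\phi r}=e^{-p}$. Condition on it.

For $i\notin T$, let $h_i$ be the leverage score of $x_i$ within $\Omega\cup\{i\}$. It is independent of the event $i\in\Omega$, so

$$\phi\,E\sum_{i\notin T}h_i=E\sum_{i\in\Omega}h_i\le p.$$

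We have $h_i=\ell_i$ for $i\in\Omega$. For $i\notin\Omega$ we have $h_i=\ell_i/(1+\ell_i)$, read as 1 when $\ell_i=\infty$. Hence $\min(1,\ell_i)\le2h_i$, and $E\sum_{i\notin T}\min(1,\ell_i)\le4r$. Also $E\operatorname{tr}(A^\top\mathbf GA)\le\phi r=p/2$. By Markov's inequality, with conditional probability at least $1/2$,

$$\sum_{i=1}^n\min(1,\ell_i)\le17r\qquad\text{and}\qquad\operatorname{tr}(A^\top\mathbf GA)\le2p.$$

Fix such an $\Omega$. The symmetric set $\mathcal C=\{N:\sum_{i\in I}\|v_i'\|^2\le34r\}$ has probability at least $1/2$, because the sum has mean $\sum_{i\in I}\ell_i\le17r$. Let $N_0=\sqrt q\,\mathbf G^{1/2}A$. By symmetry of $\mathcal C$,

$$P(N-N_0\in\mathcal C)\ge e^{-\|N_0\|_F^2/2}P(N\in\mathcal C)\ge e^{-pq}/2.$$

For $i\in I$ we have $v_i=q^{-1/2}N_0^\top(\mathbf G^+)^{1/2}x_i$. So on the last event, $\sum_{i\in I}\|v_i'-v_i\|^2\le34r$.

Each member of $S\cap I$ lies in $T$ or has $\|v_i'-v_i\|>1$. Therefore $|S|\le17r+r+34r=52r$, and

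$$\sum_{i\notin S}\|v_i\|^2\le r+\sum_{i\in T\setminus S}\big(8+2\|v_i'-v_i\|^2\big)\le77r.$$

Replace $S$ by the empty set whenever $|S|>52r$. We have shown that, for each relevant $A$, the collection

$$\Big\{S:\ \Big\langle AA^\top,\sum_{i\notin S}x_ix_i^\top\Big\rangle\le77r\Big\}$$

has probability at least $\delta=e^{-2pq}/4$. These collections are inverse images of halfspaces, so they have VC dimension at most $p^2+1$. By the net theorem of Haussler & Welzl (1987), some family of at most $Cp^2\delta^{-1}\log(Cp^2/\delta)\le e^{Cpq}$ sets meets all of them. □

Write $s_i(U,\Delta)=\operatorname{sign}\langle U^\top x_i,\,e_i-\Delta^\top x_i\rangle$, and let $\bar s_i(U,\Delta)$ be its mean.

**Lemma 2.** *Let the errors be independent and let $\kappa$ be a large enough absolute constant. With probability at least $1-e^{-t}/3$, for all $j,A,U,\Delta$,*

$$\Big|\sum_iw_i(A)\{s_i(U,\Delta)-\bar s_i(U,\Delta)\}\Big|\le\tfrac12\big\{2^{-j}\|w(A)\|_2^2+\kappa2^jF_j\big\}.$$

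**Proof of Lemma 2.** Let $r\ge pq$. We first cover the vectors $w(A)$ with $\|w(A)\|_2^2\le r$, grouping them by the set $S\in\mathcal S_r$ that Lemma 1 provides.

Outside $S$, the weights are a 1-Lipschitz image of a ball of radius $\sqrt{77r}$ in dimension at most $pq$. On $S$, apply (F1) with the uniform measure and use $|S|\le52r$. Both parts have $\delta\sqrt r$-covering numbers at most $(C/\delta)^{Cpq}$. The factor $|\mathcal S_r|$ does not change the form of this bound.

For each centre $w'$, apply (F1) to the signs, with the measure proportional to $(w_i')^2$. Each sign is a difference of two indicators of polynomial inequalities of degree two in $(U,\Delta)$. For coordinatewise products,

$$\|ws-w's'\|_2\le\|w-w'\|_2+\|w'(s-s')\|_2.$$

Thus the vectors $(w_is_i)$ satisfy (F2) with $k=pq$.

Fix $j$ and put $\lambda=2^{-j}$. For $l\ge0$ let $r_l=4^lKF_j/\lambda^2$, where $K\ge1$. Apply (F2) with $r=r_l$ and $u=F_j+l+3$. The deviation is at most

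$$C\sqrt{r_l\,4^lF_j}=C\lambda r_l/\sqrt K\le\lambda r_l/8$$

when $K$ is large. The failure probabilities, summed over $j$ and $l$, total less than $e^{-t}/3$. The least $l$ with $\|w\|_2^2\le r_l$ has $r_l\le4\|w\|_2^2+r_0$. The claim follows for $\kappa\ge K$. □

Let $\mathbf E$ be the matrix with rows $e_i^\top$.

**Lemma 3.** *For standard Gaussian errors, with probability at least $1-e^{-t}/3$, every index set $H$ satisfies $\|P_H\mathbf E\|_F^2\le C_1(D+n-|H|)$. Here $C_1$ is an absolute constant.*

**Proof of Lemma 3.** Let $r\ge D$ and $|H^c|\le r$. Then

$$\sqrt r\,\|P_H\mathbf E\|_F=\max\Big\{\sum_{i\in H}\langle A^\top x_i,e_i\rangle:\ \sum_{i\in H}\|A^\top x_i\|^2\le r\Big\}.$$

A maximizing $A$ has $\|w(A)\|_2^2\le2r$. Choose $S\in\mathcal S_{2r}$ for it, and split the sum over $H\cap S$ and $H\setminus S$. The function $\varphi(z)=\max(z,-1)$ satisfies $z\le\varphi(z)$ and $0\le\varphi(z)+1$. Hence

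$$\sqrt r\,\|P_H\mathbf E\|_F\le\sqrt r\max_{I\subset S}\|P_I\mathbf E\|_F+r+\Psi_S,$$

where

$$\Psi_S=\sup\Big\{\sum_{i\notin S}\varphi(\langle A^\top x_i,e_i\rangle):\ \sum_{i\notin S}\|A^\top x_i\|^2\le154r\Big\}.$$

Since $\varphi(z)\le z+z^2/4$, each sum in this supremum has mean at most $154r/4$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Chapter 4) then give $E\Psi_S\le Cr+C\sqrt{rpq}\le Cr$. Also $E\|P_I\mathbf E\|_F\le\sqrt{pq}\le\sqrt r$.

There are at most $e^{Cr}$ variables $\Psi_S$ and $\sqrt r\|P_I\mathbf E\|_F$, and each is a $C\sqrt r$-Lipschitz function of $\mathbf E$. By Gaussian concentration, all are at most $C'r$ except with probability $e^{-2r}$. A union bound over $r=2^lD$, $l\ge0$, completes the proof. □

**Lemma 4.** *Let the errors be standard Gaussian, let $\delta=1/2-\varepsilon$, and let $n\ge C\delta^{-2}(p+q+t)$. With probability at least $1-e^{-t}/3$, for all $m\le\varepsilon n$, all $Z'\in\mathcal N_m(Z)$ and all unit vectors $u$,*

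$$\delta/2\le\hat\sigma(u)\le\sqrt{2/\delta}.$$

**Proof of Lemma 4.** By (F1) and (F2), with the stated probability all the counts $\#\{i:|u^\top e_i-\beta^\top x_i|\le h\}$ are within $\delta n/2$ of their means.

For $h=\delta/2$ the mean is at most $\delta n/\sqrt{2\pi}$, so the count is less than $\delta n$. Every fit therefore has fewer than $\delta n+m\le n/2$ observed absolute residuals at or below $\delta/2$. This gives the lower bound.

For $\beta=0$ and $h=\sqrt{2/\delta}$, Chebyshev's inequality shows that the count is at least $n-\delta n$. The fit $Bu$ therefore has at least $n/2$ observed absolute residuals at or below $h$. This gives the upper bound. □

**Proof of Proposition 1.** Each residual is multiplied by $M_2^\top$. The substitutions $A\mapsto M_1^{-1}A$ and $U\mapsto M_1^{-1}U(M_2^\top)^{-1}$ preserve every term of (3).

For the claim in Section 3.1, note that $P_H$ is unchanged and $\hat\sigma(u)$ becomes $\hat\sigma(M_2u)$. The substitution $\Gamma\mapsto M_2^\top\Gamma M_2$ preserves admissibility and the left side of (5). Least squares fits are equivariant as well. □

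By equivariance we take $\Sigma=I$ in the remaining proofs.

**Proof of Proposition 2.** Each summand in (3) lies in $[-1-2^{-j},\,1-2^{-j}]$. Hence $m$ replacements change $O$ by at most $2m$.

Work on the event of Lemma 2. By symmetry $\bar s_i(U,0)=0$, so $O(B;Z)=0$ and $O(B;Z')\le2m$.

Now suppose $O(B';Z')\le2m$. Then $O(B';Z)\le4m$. Put $\Delta=B'-B$ and $d_i=d_i(\Delta)$. Spherical symmetry gives

$$\bar s_i(-\Delta,\Delta)\ge P(|\xi_{i1}|<d_i)\ge\gamma\pi_i.$$

Write $D_*=D_m$ for the default version and $D_*=D$ for the tuned one. Let $j$ be the least integer with $2^j\ge\max(3/\gamma,\,m/D_*)$. In both versions $F_j\le C_\gamma D_*$.

Put $\lambda=2^{-j}$, $\tau=3\lambda/\gamma\le1$ and $A=\Delta/\tau$, so that $w_i=\min(1,d_i/\tau)$. By (3) and Lemma 2,

$$\gamma\sum_iw_i\pi_i\le4m+\tfrac32\big(\lambda\|w\|_2^2+\kappa F_j/\lambda\big).$$

Since $\pi_i\ge\tau w_i$, we have $\frac32\lambda w_i^2\le\frac\gamma2w_i\pi_i$. Consequently

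$$\sum_{d_i>\tau}\pi_i+\frac1\tau\sum_{d_i\le\tau}\pi_i^2=\sum_iw_i\pi_i\le\frac{8m+3\kappa F_j/\lambda}{\gamma}\le\frac{C_\gamma D_*}{\lambda}\le C_\gamma'(m+D_*).$$

Suppose $m\ge D_*$. The entries of $\pi$ with $d_i>\tau$ have sum at most $C_\gamma m$, and the others have sum of squares at most $C_\gamma D_*$. This is (4).

Suppose $m<D_*$. Then $w_i\ge\pi_i$ gives $\|\pi\|_2^2\le C_\gamma D_*$, and (4) follows again. □

**Proof of Theorem 1.** Take $\kappa\ge C_1$ and $\kappa'=16C_1/\delta^2$, where $\delta=1/2-\varepsilon$. Work on the intersection of the events of Lemmas 2–4. The matrix $\Gamma_0=(\delta/2)^2I$ is admissible, and every admissible matrix is at most $(2/\delta)I$.

(i) Let $G_0$ be the set of observations that were not replaced. By Lemma 3, $B$ satisfies (5) with $G_0$ and $\Gamma_0$. Together with Proposition 2, this shows that (6) is at most $m$ at $B$. Hence it is at most $m$ at $\hat B$.

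Let $\hat G$ be a set attaining $Q(\hat B;Z')$, and put $H=G_0\cap\hat G$ and $\Delta=\hat B-B$. Then $|H^c|\le2m$, and the two samples agree on $H$. Therefore

$$X_H\Delta=P_H\mathbf E-P_H(Y-X\hat B).$$

Lemma 3 and (5) give

$$\sum_{i\in H}d_i(\Delta)^2\le C_\varepsilon(D+2m). \tag{11}$$

If $m\le D$, this proves (i).

If $m>D$, use $d_i\le\pi_i+d_i^2$. The vector $\pi$ satisfies (4) with $\gamma=2/3$. By (11), the vector $(d_i^2)_{i\in H}$ has $\ell_1$ norm at most $C_\varepsilon m$. Solidity of $\mathcal K$ proves (i). The tuned version is treated in the same way.

(ii) A least squares estimate has $X\Delta=P_{\{1,\ldots,n\}}\mathbf E$, so $\|d(\Delta)\|_2^2\le C_1D$. By Lemma 3 and the triangle inequality,

$$\|P_H(\mathbf E-X\Delta)\|_F^2\le4C_1(D+n-|H|)$$

for every $H$. Thus $Q=0$ at this estimate.

For Gaussian errors, $|\bar s_i(U,\Delta)|\le d_i(\Delta)$. Hence

$$\sum_iw_i\bar s_i\le\tfrac12\big(2^{-j}\|w\|_2^2+2^jC_1D\big),$$

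and Lemma 2 gives $O=0$. The least squares estimate therefore minimizes (6). □

**Proof of Theorem 2.** Let $\Delta_0\in\mathcal E(m,t)$. There is a set $T$ with $|T|\le2m$ outside which $d(\Delta_0)=a+b$, where $\|a\|_1\le m$ and $\|b\|_2^2\le t$. Let $I=\{i\notin T:|a_i|>|b_i|\}$, and let $J$ be the complement of $T\cup I$. Put $\Delta=\eta\Delta_0/2$ and $k=\lceil\eta m\rceil$. Then

$$\sum_{i\in I}d_i(\Delta)\le k,\qquad\sum_{i\in J}d_i(\Delta)^2\le t.$$

Couple a sample with parameter $0$ and a sample with parameter $\Delta$, independently on $T$, $I$ and $J$.

On $I$, couple each response maximally. The two versions of response $i$ differ with probability at most $d_i(\Delta)$. So at most $2k$ of them differ, with probability at least $1/2$.

On $J$, couple the whole block maximally. The Hellinger affinity of the two laws is at least $e^{-t/8}$. By Le Cam's inequality, the blocks coincide with probability at least $e^{-t/4}/2$.

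Thus, with probability at least $e^{-t/4}/4$, the samples differ in at most $2(m+k)$ places. Some sample then lies within $m+k$ replacements of both. At that sample, any estimator is at $L$-distance at least $L(\Delta)/2$ from one of the two parameters. For one parameter this happens with probability at least $e^{-t/4}/8$, which exceeds $e^{-t}$ for $t\ge3$. Taking the supremum over $\Delta_0$ proves (7).

Inequality (8) follows from Theorem 1 and the inclusion $\mathcal E(m,D_m)\subset(D_m/t)^{1/2}\mathcal E(m,t)$. □

**Proof of Proposition 3.** Let $4\le D_*\le m\le\sqrt n$ and $k=\lfloor m^2/D_*\rfloor$, so that $m\le k\le n-2m$. If $\beta\in\mathcal E(m,D_*)$, summing the $k$ largest remaining entries gives

$$|\beta|\,k(3k)^{-3/4}\le m+\sqrt{kD_*}\le2m.$$

Thus $\omega(m,D_*)\le C\sqrt m\,D_*^{1/4}$, and Theorem 1 gives both upper bounds.

For the lower bound, let $J=\lfloor\frac13\log_{16}n\rfloor$ and $a=\frac12\sqrt{\log J}$. For $J<j\le2J$ put $\beta_j=a2^j$ and $m_j=\lceil40a4^j\rceil$. For large $n$, each $m_j$ lies in the stated range.

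Let $v_j\in\mathbb R^n$ have entries $\beta_jx_i$ for $i>16^j$ and zero otherwise. We have $\beta_j\sum_{i\le16^j}x_i\le4a4^j$. Coordinatewise maximal coupling therefore turns a sample with parameter $\beta_j$ into a draw from $N(v_j,I)$, using at most $m_j$ replacements with probability at least $0.9$.

Since $\sum_{i>k}i^{-3/2}\le2k^{-1/2}$, we have $\langle v_j,v_l\rangle\le2a^22^{-|j-l|}$. The $\chi^2$ divergence of the uniform mixture of the laws $N(v_j,I)$ from $N(0,I)$ is therefore

$$J^{-2}\sum_{j,l}\big(e^{\langle v_j,v_l\rangle}-1\big)\le3J^{-1}\big(e^{2a^2}-1\big)\le3J^{-1/2}.$$

The first inequality uses convexity of the exponential function.

Suppose that $\mathcal R(\tilde B;m_j)<\beta_j/2$ for every $j$. The event $|\tilde B|<\beta_{J+1}/2$ then has probability at least $1-e^{-3}$ under $N(0,I)$. It has probability at most $0.1+e^{-3}$ under each $N(v_j,I)$. For large $n$ this contradicts the divergence bound. Hence $\mathcal R(\tilde B;m_j)\ge\beta_j/2\ge c\sqrt{am_j}$ for some $j$. □

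**Proof of Theorem 3.** Constants in this proof may depend on $\alpha$ and $c_0$. Put $\nu_i=\{n/(M+i)\}^{1/\alpha}$ for $i\le n$. Let $k=\min(n,\lfloor M^2/V\rfloor)$ and

$$\Lambda=\frac1M\sum_{i\le k}\nu_i+\frac1{\sqrt V}\Big(\sum_{i>k}\nu_i^2\Big)^{1/2}.$$

*Step 1: $\rho_\alpha\asymp1/\Lambda$.* Suppose first that $M\le2V$. Then $k\le2M\le n/2$ and $\nu_{i+k}\ge3^{-1/\alpha}\nu_i$. So the second term of $\Lambda$ has order $\|\nu\|_2/\sqrt V$, and the first is at most $\|\nu\|_2/\sqrt V$ by the Cauchy–Schwarz inequality. Comparison with integrals shows that $\|\nu\|_2^2$ has order $M(n/M)^{2/\alpha}$, $n\log(n/M)$ or $n$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

Suppose next that $M>2V$, so that $k\ge2M$. The first term has order

$$(n/M)^{1/\alpha},\qquad(n/M)\log(k/M)\qquad\text{or}\qquad(k/M)(n/k)^{1/\alpha},$$

according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The second term vanishes if $k=n$. If $k<n$, then $\sqrt{k/V}\asymp k/M$. For $\alpha<2$ the second term is then at most $C(k/M)(n/k)^{1/\alpha}$, which is at most a constant times the first. For $\alpha=2$ the sum of the two terms has order $\{(n/V)\log(en/k)\}^{1/2}$, and for $\alpha>2$ it has order $(n/V)^{1/2}$.

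In each case the reciprocal has the order of (10).

*Step 2: if $h\ge0$ and $h\nu\in\mathcal K(M,V)$, then $h\Lambda\le4$.* This is an elementary case of the formula of Holmstedt (1970). Write $h\nu=a+b$, with $\|a\|_1\le M$ and $\|b\|_2^2\le V$. Then $h\sum_{i\le k}\nu_i\le M+\sqrt{kV}\le2M$.

If $k<n$, then for $i>k$,

$$h\nu_i\le\frac M{k+1}+\Big(\frac V{k+1}\Big)^{1/2}\le\frac{2V}M.$$

So $z^2=\sum_{i>k}(h\nu_i)^2=\sum_{i>k}h\nu_i(a_i+b_i)\le2V+z\sqrt V$, which gives $z\le2\sqrt V$.

*Step 3: the upper bound.* Let $K$ be a large constant and let $i$ be an integer with $W\le i\le n/(c_0K)$. Consider the $N_i$ indices $l$ with $\zeta_l>\{n/(c_0Ki)\}^{1/\alpha}$. By (9) and Chernoff's inequality, $N_i\ge Ki/2$ except with probability $e^{-4i}$.

Condition on the $\zeta_l$, and note that $P(|\beta^\top g_l|\ge\|\beta\|/4)\ge3/4$. By (F1) and (F2), except with probability $e^{-4i}$, every $\beta$ satisfies $|\beta^\top g_l|\ge\|\beta\|/4$ on at least half of these indices.

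It follows that every $\Delta$ satisfies $\|\Delta^\top g_l\|\ge\|\Delta\|_F/8$ on at least $N_i/4\ge i$ of them. Otherwise, the indices violating this inequality would include at least $N_i/4$ good indices for each column of $\Delta$. The sum of $\|\Delta^\top g_l\|^2$ over the violating indices would then be at least $N_i\|\Delta\|_F^2/64$, which is impossible.

Take a union bound over $i$. Except with probability $2.1e^{-4W}$, the $i$th largest entry of $d(\Delta)$ satisfies

$$d_{(i)}(\Delta)\ge c\|\Delta\|_F\,(n/i)^{1/\alpha}\quad\text{for all }\Delta\text{ and }W\le i\le c_1n, \tag{12}$$

where $c_1=1/(c_0K)$.

Apply Theorem 1 conditionally on the design, noting that $D\le4V$, and let $\Delta=\hat B-B$. After $2m$ entries are set to zero, the $i$th largest entry of $d(\Delta)$ is at least $d_{(i+2M)}(\Delta)$. By (12) this is at least $c\|\Delta\|_F\nu_i$ for $i\le c_1n/2$.

Split $\nu$ into a bounded number of consecutive blocks of length $\lfloor c_1n/2\rfloor$, the last possibly shorter. The first block dominates the others. Convexity, solidity and permutation invariance give $\|\Delta\|_F\,\nu\in C\mathcal K(M,V)$. Steps 1 and 2 now prove (i), since $e^{-3W}+2.1e^{-4W}\le e^{-2W}$. These two steps hold for any positive $V$, which gives the assertion for the default estimator.

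*Step 4: the lower bound.* Represent the $\zeta_i$ as quantile transforms of uniform variables $U_i$. By the inequality of Daniels (1945), $U_{(i)}\ge i/(10n)$ for all $i$ with probability at least $0.9$. On this event the decreasing order statistics satisfy $\zeta_{(i)}\le C(n/i)^{1/\alpha}$. Condition on such values, and order the observations by decreasing $\zeta_i$.

A volume argument gives a $c_2$-separated subset $\mathcal P$ of the unit Frobenius ball with $\log|\mathcal P|\ge\max(\log16,\,c_2V)$. Let $B$ be uniform on $\rho\mathcal P$, where $\rho=h/\Lambda$ and $h$ is a small constant. Given the design, an unaltered response $y_i$ carries mutual information about $B$ whose average is at most

$$\frac q2\log\Big(1+\frac{\rho^2\zeta_{(i)}^2}q\Big)\le\frac{\rho^2\zeta_{(i)}^2}2. \tag{13}$$

This is the Gaussian channel bound, averaged over $g_i$ by Jensen's inequality. The responses are conditionally independent, so the total information is at most the sum of these bounds.

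Suppose $m\ge W$. Replace the first $\lfloor m/2\rfloor$ responses by independent $N_q(0,I)$ vectors. Couple each of the next $k$ responses, or all that remain, maximally with an $N_q(0,I)$ vector. We have $\zeta_{(\lfloor m/2\rfloor+i)}\le C\nu_i$ and $M\le2m$. So the expected number of further changes is at most $ChM\le m/20$ for small $h$, and the total is at most $m$ with probability at least $0.9$. The altered responses carry no information. By (13) the others carry at most $Ch^2V$.

Suppose $m<W$, and make no replacements. Here $qW\le V\le2qW$ and $M\le2V$, so Step 1 gives $\rho^2\|\nu\|_2^2\le Ch^2V$. In particular $\rho^2(n/W)^{2/\alpha}\le Ch^2q$. Use the left side of (13) for $i\le W$ and the right side for $i>W$. The information is at most

$$\frac{qW}2\int_0^1\log\big(1+Ch^2u^{-2/\alpha}\big)\,du+Ch^2V.$$

The integral tends to zero with $h$.

In both cases the information is at most $\frac14\log|\mathcal P|$ for small $h$. By Fano's inequality, the error at the constructed sample is at least $c_2\rho/2$ with conditional probability at least $1/2$. Hence $\operatorname{err}(\tilde B)\ge c_2\rho/2$ with average probability at least $0.9\,(0.5-0.1)>1/3$. This proves (ii). □

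**Proof of Theorem 4.** There are at most $e^{2W}$ sets of $\min(2s,p)$ columns. Apply Lemmas 2 and 3, and the counting bound in Lemma 4, to each such submatrix with $t+2W$ in place of $t$. These statements involve only the errors and the submatrix. The resulting values of $D$ and $F_j$ are at most twice their values in Section 6. By a union bound, all the statements hold simultaneously with probability at least $1-e^{-t}$.

The scale bounds of Lemma 4 remain valid, because $Bu$ is $s$-sparse and $\beta-Bu$ is $2s$-sparse. The true parameter again has criterion (6) at most $m$.

The error $\Delta=\hat B-B$ is supported in one of the column sets. The choices $U=-\Delta$ and $A=\Delta/\tau$ are therefore permitted, and the projector for that set fixes $X_H\Delta$. The proofs of Proposition 2 and Theorem 1(i) now apply unchanged. In the proof of (7), write $\Delta\in\Theta_{2s}$ as $B_1-B_0$ with $B_0,B_1\in\Theta_s$, and use these two parameters.

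In Step 3 of the proof of Theorem 3, restrict $\beta$ and $\Delta$ to supports of size $2s$. The union over supports adds $2W\le2i$ to $u$ in (F2), which only changes $K$.

In Step 4, take for $\mathcal P$ the larger of two packings. The first is the volume packing on a fixed set of $s$ rows, with at least $16^{sq}$ members. The second, used when $p\ge8s$, consists of $s$-sparse unit vectors placed in the first column. It has constant separation and logarithmic size at least $cs\log(p/s)$ (Massart, 2007, Lemma 4.10). Thus $\log|\mathcal P|\ge\max(\log16,\,c_2V)$.

The case $m\ge W$ needs no other change. The case $m<W$ used only $qW\le V\le2qW$, which holds when $q=1$. □
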